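\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Sharp limits to the framing effect in reinforcement learning under $k$-term memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the RL($k$) model of discrete choice, a subject responds to the average payoffs received during the last $k$ periods. With logit choice, linear response and expected payoffs as priors, RL(1) is known to be risk averse for gains and risk seeking for losses. We show that both properties can be reversed under a longer memory, and we determine by how much.

Consider the long-run odds of choosing a lottery over its expected payoff. Over lotteries of losses, their infimum is exactly $1/k$. Over lotteries of gains, their supremum is at most $k2^{k-1}$, exceeds $2$ for every $k\geq12$, and is asymptotic to $2^{k+1}/(e\,k^2\log k)$. For large $k$, the greatest premium over the expected payoff that the subject will give up for a lottery of gains is $\frac{\beta}{2}\log(k/\log k)$, to within $\frac{\beta}{2}\log3$, where $\beta$ is the logit scale. The bounds cover all lotteries of the given sign with a finite mean, and the matching examples have two outcomes.
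\end{abstract}

\end{frontmatter}

\section{Introduction}

People tend to avoid risk when outcomes are gains and to accept it when outcomes are losses. Kahneman and Tversky (1979) built this pattern into the shape of the value function of prospect theory. A different line of work looks for its origin in learning. March (1996) found in simulations that classical learning rules can produce the pattern with no curvature of utility. Denrell and March (2001) stressed that an alternative which has disappointed the subject is sampled less, so that a poor impression of it persists. Risk attitudes induced by learning were further analyzed by Denrell (2007), Oyarzun and Sarin (2013), and Haupt and Narayanan (2024). The experimental picture is not uniform, however. In decisions from experience, Barron and Erev (2003) and Ludvig and Spetch (2011) observed more risk taking for gains than for losses.

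Perepelitsa (2019a, 2019b) derived the pattern from short memory. In his RL($k$) model the strength of an alternative is a fixed prior plus the average response to its payoffs in the last $k$ periods, and the preferred alternative is the one selected more often in the long run. For $k=1$, with logit choice, linear response and expected payoffs as priors, he proved a framing effect for all lotteries (2019b, Lemma 1). The expected payoff of a lottery of gains is weakly preferred to the lottery, and the opposite is true for a lottery of losses. He also argued informally that with these priors the model approaches the expected utility principle as $k\to\infty$.

It is natural to expect that the effect holds for every $k$ and fades as $k$ grows. We know of no previous result on its extent for $k\geq2$. Long-run choice under imperfect memory has since been studied by Xu and Yun (2020), where rewards expire at random times, and by Fudenberg, Lanzani and Strack (2026), where a random subset of the past is recalled and skewness affects choice. These are different processes, and their results do not cover RL($k$).

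We keep the logit choice, the linear response and the priors, and let $k$ be arbitrary. Write $\rho_k(X,c)$ for the long-run odds of selecting a lottery $X$, with finite mean, over a sure amount $c$. We prove that
\begin{equation}
\label{main}
\inf_{X\leq0}\rho_k(X,\E[X])=\frac1k,\qquad
\sup_{X\geq0}\rho_k(X,\E[X])=(1+o(1))\,\frac{2^{k+1}}{e\,k^2\log k},
\end{equation}
the first for every $k$ and the second as $k\to\infty$. We also prove that the supremum never exceeds $k2^{k-1}$. At $k=1$ the bounds $1/k$ and $k2^{k-1}$ both equal $1$, which is the known framing effect. Its half concerning losses fails for every $k\geq2$. Its half concerning gains fails for every $k\geq12$; we do not decide the cases $2\leq k\leq11$.

The reversal for gains also has a price in money. For large $k$ there is a lottery of gains that is preferred to a sure amount exceeding its mean by about $\frac12\log(k/\log k)$ units of the logit scale, and this is optimal up to an additive constant. Thus, in the worst case, a longer memory takes the subject further from risk neutrality. The extremal lotteries depend on $k$, so this does not contradict the long-memory limit for a fixed lottery. It shows that the limit cannot be uniform.

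The model is set up in section \ref{sec:model}. Section \ref{sec:odds} treats the odds and section \ref{sec:premium} the premium. The longest argument, the sharp upper bound for gains, is given in the appendix. Throughout, the subject remembers the payoffs actually received, as in section 2 of Perepelitsa (2019b). The appendix of that paper uses a chain in which the remembered payoffs are redrawn in each period. The two processes agree for $k=1$ but differ in general. Our theorems concern the first one, and in section \ref{sec:redraw} we show that the framing effect fails for the second as well.

\section{Learning with a lottery and a sure amount}
\label{sec:model}

\subsection{Response}

In period $t$ the subject selects either a lottery $X$ with finite mean $m$, in which case $a_t=1$, or a sure amount $c$, in which case $a_t=0$. A copy $R_t$ of $X$ is then drawn independently of everything before it. The subject receives and observes $R_t$ only if $a_t=1$. We call $\xi_t=R_t-m$ the centered payoff.

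The \emph{window} $W_t$ is the record of choices and received payoffs in periods $t-k+1,\dots,t$. Let $N$ be the number of lottery choices in a window and $\bar X$ the average of their payoffs. We call the window \emph{safe} if $N=0$, \emph{risky} if $N=k$, and \emph{mixed} otherwise. The response strengths of the lottery and of the sure amount are
\[
m+\bar X\,\one_{\{N>0\}}\qquad\text{and}\qquad c+c\,\one_{\{N<k\}},
\]
and an alternative of strength $U$ is selected with probability proportional to $e^{U/\beta}$. By measuring money in units of $\beta$ we take $\beta=1$ in all formulas and proofs. With $\sigma(x)=1/(1+e^{-x})$, the next choice is then the lottery with probability $\sigma(D)$, where
\begin{equation}
\label{D}
D=\begin{cases}
m-2c & \text{in the safe window},\\
m-2c+\bar X & \text{in a mixed window},\\
m-c+\bar X & \text{in a risky window}.
\end{cases}
\end{equation}
We write $N_t$ and $D_t$ for the values in $W_t$. Logarithms are natural. We will use the inequalities
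\begin{equation}
\label{sigma}
\sigma(x+y)\leq e^y\sigma(x)\quad(y\geq0),\qquad
\frac x2-\frac{x^2}{8}\leq\log(2\sigma(x))\leq\frac x2 .
\end{equation}
The second pair follows from $2\sigma(x)=e^{x/2}/\cosh(x/2)$.

\subsection{Long-run odds}

The windows form a Markov chain. From any initial window, with probability at least $1/2$, the next $k$ draws $R_t$ lie below a suitable constant. After that, $k$ sure choices in a row have probability bounded away from zero. Hence the chain satisfies Doeblin's condition at the safe window. It has a unique stationary law, and time averages converge to stationary means. Let $\bar P$ be the long-run frequency of the lottery, and set
\[
\rho_k(X,c)=\frac{\bar P}{1-\bar P}.
\]
The lottery is preferred to the sure amount when $\rho_k(X,c)>1$.

Let $X_1,X_2,\dots$ be the payoffs at the successive lottery choices. They are independent copies of $X$. Let $Q_n$ be the probability, given the history up to and including $X_n$, that the next $k$ choices are all sure.

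\begin{lemma}
\label{lem:gap}
If $q_-\leq\E[Q_n]\leq q_+$ for all $n\geq k$, then
\[
\frac{q_-}{\sigma(m-2c)}\leq\frac1{\rho_k(X,c)}\leq k-1+\frac{q_+}{\sigma(m-2c)}.
\]
\end{lemma}

\begin{proof}
Let $V_n$ be the number of sure choices between the $n$th lottery choice and the next one. After $k$ sure choices the window is safe. So, given $V_n\geq k$, the variable $V_n-k+1$ is geometric with mean $1/\sigma(m-2c)$. It follows that $\E[V_n]$ lies between the two stated bounds, and that the $V_n$ are uniformly integrable. Since $(V_1+\dots+V_n)/n\to1/\rho_k(X,c)$ almost surely, the expectations converge to the same limit.
\end{proof}

\section{Lotteries against their expected payoffs}
\label{sec:odds}

\subsection{Losses}

Among losses, an alternative that is absent from the window looks attractive, because no loss is remembered against it. The lottery is therefore tried again soon after it is forgotten. Forgetting takes $k$ periods, and this turns out to be the only limit on risk aversion, even when the sure loss is larger than the expected one.

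\begin{theorem}
\label{thm:loss}
For every $k\geq1$ and $d\geq0$,
\[
\inf_{X\leq0}\rho_k(X,\E[X]-d)=\frac1k,
\]
where $X$ ranges over non-positive lotteries with finite mean. The infimum is approached by lotteries with two outcomes.
\end{theorem}

\begin{proof}
Let $c=m-d$, so that $m-c\geq0$ and $m-2c\geq-m\geq0$. If the first $k-1$ choices after $X_n$ are sure, the $k$th is made from a window whose only lottery payoff is $X_n$. In that window $D\geq X_n$ by \eqref{D}. Hence $Q_n\leq\sigma(-X_n)$. Since $\sigma$ is concave on $[0,\infty)$,
\[
\E[Q_n]\leq\sigma(-m)\leq\sigma(m-2c),
\]
and Lemma \ref{lem:gap} gives $\rho_k\geq1/k$.

For the converse let
\begin{equation}
\label{loss-example}
X=0\ \text{ with probability }p,\qquad X=-p^{-2}\ \text{ with probability }1-p,
\end{equation}
and let $p\to0$. In the safe window $D\to+\infty$. In any other window whose lottery payoffs all equal $-p^{-2}$, the value of $D$ is $2d-p^{-1}$ or $d-p^{-2}$, and it tends to $-\infty$. Thus, with probability tending to $1$, a cycle from the safe window back to itself consists of one lottery choice and $k$ sure choices.

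For the same reasons, the safe window is reached within $2k$ periods with probability tending to $1$, uniformly in the initial window. The cycle lengths are therefore uniformly integrable, and $\bar P\to1/(k+1)$.
\end{proof}

\subsection{Gains}

Among gains, an absent alternative looks unattractive, so the subject may stay for a long time in the safe window or in the risky ones. To bound the odds of the lottery we need to know how often the safe window is entered. The difficulty is that the number of remembered payoffs depends on their values. We avoid it by taking the worst possible number, and then applying the cyclic shift argument of Dvoretzky and Motzkin (1947) and Spitzer (1956). Put
\[
A=\frac{X_1+\dots+X_k}{k},\qquad A^*=\max_{1\leq j\leq k}\frac{X_1+\dots+X_j}{j}.
\]

\begin{lemma}
\label{lem:cyclic}
Let $X\geq0$, $d\geq0$, and $f_d(x)=\sigma(d-x)\,\sigma(m+2d-x)^{k-1}$. Then
\begin{equation}
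\label{cyclic}
\frac1{\rho_k(X,m+d)}\geq\frac{\E[f_d(A^*)]}{\sigma(-m-2d)}\geq\frac{\E[f_d(A)]}{k\,\sigma(-m-2d)}.
\end{equation}
Moreover, $f_0$ is convex on $[0,\infty)$, and $\rho_k(X,m)\leq k2^{k-1}$.
\end{lemma}

\begin{proof}
Let $n\geq k$. As long as the choices after $X_n$ are sure, each of the next $k$ choices is made from a window whose lottery payoffs are $X_{n-j+1},\dots,X_n$ for some $1\leq j\leq k$. Let $x$ be the largest of these $k$ averages; it has the law of $A^*$. By \eqref{D} and $c=m+d\geq0$, the first choice is sure with probability at least $\sigma(d-x)$. Each later one is made from a mixed window, and is sure with probability at least $\sigma(m+2d-x)$. Hence $Q_n\geq f_d(x)$, and Lemma \ref{lem:gap} gives the first inequality.

Shift $X_1,\dots,X_k$ cyclically so that the sequence starts just after an index $j$ maximizing $X_1+\dots+X_j-jA$. All initial averages of the shifted sequence are at most $A$, so it has $A^*=A$. The $k$ cyclic shifts have the same law and $f_d\geq0$. Summing over them gives $k\,\E[f_d(A^*)]\geq\E[f_d(A)]$.

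For $x\geq0$ put $s=\sigma(x)\geq1/2$ and $z=\sigma(x-m)$. Then
\begin{equation}
\label{logder}
-f_0'/f_0=s+(k-1)z,
\end{equation}
and
\begin{align*}
f_0''/f_0&=(s+(k-1)z)^2-s(1-s)-(k-1)z(1-z)\\
&\geq(2s-1)(s+(k-1)z)\geq0.
\end{align*}
By Jensen's inequality $\E[f_0(A)]\geq f_0(m)=2^{1-k}\sigma(-m)$, which gives the last assertion.
\end{proof}

\subsection{Lotteries with a jackpot}

An exponential factor in Lemma \ref{lem:cyclic} cannot be avoided. Suppose the lottery usually pays slightly less than its mean and occasionally pays a jackpot. Until the jackpot comes, choices in mixed windows are nearly fair coin tosses, so reaching the safe window takes about $2^k$ periods. A single jackpot of order $k\log k$, on the other hand, keeps the subject on the lottery until the sure amount is forgotten.

For $m\geq\delta>0$ and $M>0$ let $p=\delta/(M+\delta)$, and consider the lottery
\begin{equation}
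\label{jackpot}
X=\begin{cases}
m+M&\text{with probability }p,\\
m-\delta&\text{with probability }1-p.
\end{cases}
\end{equation}
It is non-negative and has mean $m$.

\begin{lemma}
\label{lem:jackpot}
Let $k\geq2$ and $c=m+d$ with $d\geq0$. Suppose that $\eta=ke^{2d+\delta-M/k}<1$, and put $L=(p^{-1}+k+1)/(1-\eta)$. Then for the lottery \eqref{jackpot},
\begin{equation}
\label{jackpot-bound}
1-\bar P\leq Le^{3d+\delta}\left(\sigma(2d+\delta)^k+2e^{\delta-m}\right).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{D}, the probability of a sure choice is at most $u=\sigma(2d+\delta)$ in a mixed window, and at most $\gamma=\sigma(d+\delta-m)\leq u$ in a risky one. In a window containing a jackpot, $D\geq M/k-\delta-2d$, so this probability is at most $\eta/k$.

Call a lottery choice a \emph{trial} if it is made from a window that is not risky. Excursions away from the set of risky windows begin with frequency at most $\gamma$. During an excursion, wait for a jackpot, which takes $p^{-1}$ lottery choices on average, and then wait $k-1$ more periods. With probability at least $1-\eta$ the lottery is selected in all these periods, and then the excursion has ended. Otherwise repeat. The mean number of trials in an excursion is thus at most $(p^{-1}+k-1)/(1-\eta)\leq L-2$. Hence trials have frequency at most $\gamma(L-2)$.

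The safe window is entered when a lottery choice is followed by $k$ sure choices. After a trial this has probability at most $u^k$. After any other lottery choice the window is risky, so it has probability at most $\gamma u^{k-1}\leq2\gamma u^k$. Entries therefore have frequency at most $\gamma Lu^k$, and each stay has mean length $1/\sigma(-m-2d)$. By \eqref{sigma}, the stationary probability of the safe window is at most $Le^{3d+\delta}u^k$.

A mixed window is followed by a trial with probability at least $1-u$. So the stationary probability of the mixed windows is at most $\gamma L/(1-u)\leq2Le^{3d+2\delta-m}$. After a sure choice the window is safe or mixed, and adding the two estimates proves \eqref{jackpot-bound}.
\end{proof}

\begin{theorem}
\label{thm:gain}
Let $G_k$ be the supremum of $\rho_k(X,\E[X])$ over all non-negative lotteries with finite mean. Then $G_k\leq k2^{k-1}$ for all $k\geq1$, $G_k>2$ for all $k\geq12$, and
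\[
G_k=(1+o(1))\,\frac{2^{k+1}}{e\,k^2\log k}\qquad\text{as }k\to\infty.
\]
The lower bounds are achieved by lotteries with two outcomes.
\end{theorem}

\begin{proof}
The first assertion is in Lemma \ref{lem:cyclic}. For the lower bounds apply Lemma \ref{lem:jackpot} with $d=0$, $m=k$ and $\delta=2/k$. By \eqref{sigma}, $\sigma(\delta)^k\leq e\,2^{-k}$.

For $k\geq12$ take $M=k(\log k+2)$. Then $\eta\leq e^{-11/6}<0.16$, and
\[
1-\bar P\leq\frac{k^2(\log k+2)/2+k+2}{0.84}\;e^{1/6}\left(e\,2^{-k}+2e^{1/6-k}\right).
\]
The right-hand side is less than $0.33$ at $k=12$. When $k$ increases by one, the fraction less than doubles and the last factor is at least halved. Hence $1-\bar P<1/3$ for all $k\geq12$, and $G_k>2$.

Next take $M=k(\log k+\log\log k)$. Then $\eta\to0$ and $L=(1+o(1))\,k^2(\log k)/2$, so
\[
1-\bar P\leq(1+o(1))\,e\,k^2(\log k)\,2^{-k-1}.
\]
This is the asymptotic lower bound on $G_k$. The matching upper bound is proved in section \ref{sec:upper}.
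\end{proof}

These are statements about stationary frequencies. In the examples a stay in the safe window lasts about $e^k$ periods, so for large $k$ a short experiment need not display them.

\section{The premium for a gamble}
\label{sec:premium}

We now measure risk seeking for gains in money. For $k=1$ the subject prefers any sure amount above the mean to the lottery. For large $k$ a premium is needed, and the next theorem determines the worst case up to $\beta\log3$.

\begin{theorem}
\label{thm:premium}
The following holds for all sufficiently large $k$ and every logit scale $\beta>0$.
\begin{enumerate}
\item[(a)] There is a lottery $X\geq0$ with two outcomes such that $\rho_k(X,c)>1$ for
\[
c=\E[X]+\frac\beta2\log\frac{k}{3\log k}.
\]
\item[(b)] Every lottery $X\geq0$ with finite mean has $\rho_k(X,c)<1$ whenever
\[
c\geq\E[X]+\frac\beta2\log\frac{3k}{\log k}.
\]
\end{enumerate}
\end{theorem}

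\begin{proof}
Take $\beta=1$ and write $c=m+d$.

(a) Here $e^{2d}=k/(3\log k)$. Apply Lemma \ref{lem:jackpot} with $m=k$, $\delta=1/\log k$ and $M=3k\log k$. Then $\eta\to0$, $L=O(k\log^2k)$, $e^{3d}\leq k^{3/2}$, and
\[
\sigma(2d+\delta)^k=(1+e^{-2d-\delta})^{-k}=k^{-3+o(1)}.
\]
Thus $1-\bar P\leq k^{-1/2+o(1)}$, which tends to $0$.

(b) Now $e^{2d}\geq3k/\log k$. Let $\varepsilon=1/10$. For $0\leq x\leq m+\varepsilon$ we have
\[
\sigma(m+2d-x)^{k-1}\geq\exp(-ke^{\varepsilon-2d})\geq k^{-2/5}.
\]
Since $\frac12\min\{1,e^y\}\leq\sigma(y)\leq e^y$, for such $x$
\begin{equation}
\label{premium}
\frac{f_d(x)}{\sigma(-m-2d)}\geq\frac{k^{-2/5}}2\min\left\{e^{m+2d},\,e^{3d+m-x}\right\}.
\end{equation}

Suppose first that $m\geq2d$. Then $e^{m+\varepsilon-d}\geq e^{(m+\varepsilon)/2}\geq m+\varepsilon$, and also $e^{m+\varepsilon-x}\geq m+\varepsilon-x$. So the left-hand side of \eqref{premium} is at least $\frac12k^{-2/5}e^{3d-\varepsilon}(m+\varepsilon-x)$. This linear bound holds trivially for $x>m+\varepsilon$ as well. As $\E[A]=m$, the second bound in \eqref{cyclic} gives
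\[
1/\rho_k(X,c)\geq\tfrac12\,\varepsilon\,e^{3d-\varepsilon}k^{-7/5}.
\]

Suppose next that $m<2d$. The averages $(X_1+\dots+X_j)/j$ form a non-negative reversed martingale. By Doob's maximal inequality, $\Prob(A^*\leq m+\varepsilon)\geq\varepsilon/(m+\varepsilon)$. The minimum in \eqref{premium} is at least $e^{2d}$, so the first bound in \eqref{cyclic} gives
\[
1/\rho_k(X,c)\geq\frac{\varepsilon\,e^{2d}k^{-2/5}}{2(2d+\varepsilon)}.
\]
Both lower bounds tend to infinity with $k$, uniformly over $e^{2d}\geq3k/\log k$.
\end{proof}

\section{Appendix}

\subsection{The sharp upper bound for gains}
\label{sec:upper}

We complete the proof of Theorem \ref{thm:gain}. Let $X\geq0$ and $c=m$. By \eqref{D}, in a mixed window $D$ is the average of the remembered centered payoffs. In a risky window it is that average plus $m$, and in the safe window it is $-m$. It suffices to consider lotteries with
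\begin{equation}
\label{assume}
\rho_k(X,m)\geq2^k/k^3,
\end{equation}
and to show for them that
\begin{equation}
\label{goal}
1-\bar P\geq(1-o(1))\,e\,k^2(\log k)\,2^{-k-1}.
\end{equation}
Below $k$ is large. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over lotteries satisfying \eqref{assume} and over the initial windows considered. Put
\[
\xi=X-m,\qquad K=\log^2k,\qquad\delta=\E[\xi;\,\xi>K].
\]

The idea is as follows. Condition \eqref{assume} forces $\xi$ to be nearly constant, apart from rare large gains. These gains contribute $\delta$ to the mean, so ordinary payoffs fall short of it by about $\delta$. The shortfall makes a run of $k$ sure choices more likely by a factor $e^{k\delta/2}$. To return to a risky window the subject must collect about $k\log k$ in large gains, which takes about $k\log k/\delta$ lottery choices or more on average. The product of the two quantities is smallest at $\delta=2/k$.

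\begin{claim}
\label{cl:law}
Under \eqref{assume}:
\begin{enumerate}
\item[(i)] $k\,\Prob(|\xi|>K)=o(1)$ and $k\delta=O(\log k)$;
\item[(ii)] $\E[\xi^2;\,|\xi|\leq K]\leq8K^2/k$;
\item[(iii)] $\E[\xi;\,|\xi|\leq K]=-\delta+O(k^{-2})$;
\item[(iv)] $k\,\Prob(\xi<-\sqrt{\log k})=o(1)$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $S=\xi_1+\dots+\xi_k$, and let $\varphi(s)=f_0(m+s/k)/f_0(m)$ for $s\geq-km$. This function is convex and decreasing, with $\varphi(0)=1$. By \eqref{cyclic} and \eqref{assume},
\begin{equation}
\label{phi}
\E[\varphi(S)]\leq k^4/2.
\end{equation}
By \eqref{logder}, $-\varphi'/\varphi\geq1/(2k)$ on the whole domain, and $-\varphi'/\varphi\geq1/4$ where $s\geq-k$, since $\sigma(-1)>1/4$. So, whenever $-x$ is in the domain,
\begin{equation}
\label{growth}
\varphi(-x)\geq
\begin{cases}
e^{x/4},&0\leq x\leq k,\\
e^{k/4+(x-k)/(2k)},&x\geq k.
\end{cases}
\end{equation}

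Let $S^-=\max\{-S,0\}$. Jensen's inequality gives $\varphi(-\E[S^-])\leq1+\E[\varphi(S)]\leq k^4$. Hence $\E|S|=2\E[S^-]\leq32\log k$. The Marcinkiewicz--Zygmund inequality (Chow and Teicher, 1997, section 10.3) states that $\E[(\sum\xi_i^2)^{1/2}]\leq C\,\E|\sum\xi_i|$ for independent variables of mean zero, with an absolute constant $C$. Therefore
\begin{equation}
\label{MZ}
\E\Big[\Big(\sum_{i\leq k}\xi_i^2\Big)^{1/2}\Big]=O(\log k).
\end{equation}

(i) By \eqref{MZ} and Markov's inequality, $\Prob(\max_{i\leq k}|\xi_i|>K)=o(1)$, so $k\,\Prob(|\xi|>K)=o(1)$. Restricting \eqref{MZ} to the event that exactly one $|\xi_i|$ exceeds $K$ gives $k\delta\,\Prob(|\xi|\leq K)^{k-1}=O(\log k)$.

(ii) The sum $Z=\sum_{i\leq k}\xi_i^2\one_{\{|\xi_i|\leq K\}}$ has variance at most $K^2\E[Z]$. If $\E[Z]>8K^2$, Chebyshev's inequality gives $\Prob(Z\geq4K^2)\geq1/2$. Then $\E[\sqrt Z]\geq K$, contrary to \eqref{MZ}.

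(iii) By \eqref{growth}, $\varphi(-x)\geq k^6x$ for $x\geq K$. Conditioning on $\xi_1$ gives $\E[\varphi(\xi_1)]\leq\E[\varphi(S)]\leq k^4$. Hence $\E[|\xi|;\,\xi<-K]\leq k^{-2}$, and (iii) follows from $\E[\xi]=0$.

(iv) Let $x=\sqrt{\log k}$, $p=1/(k\log k)$ and $r=\lceil\log k\rceil$. Suppose that $\Prob(\xi<-x)\geq p$. Using independent coins, mark some of the indices with $\xi_i<-x$, so that each index is marked with probability exactly $p$. A marked variable has conditional mean $-y\leq-x$, and an unmarked one has conditional mean $py/(1-p)$. There are exactly $r$ marks with probability at least $(kp/r)^r(1-kp)\geq r^{-2r}/2$. Given this event, the mean of $S$ is $-y(r-kp)/(1-p)\leq-x(r-1)$. By Jensen's inequality and \eqref{growth},
\[
\E[\varphi(S)]\geq\tfrac12\,r^{-2r}e^{x(r-1)/4}=\exp\left((\tfrac14+o(1))\log^{3/2}k\right),
\]
contrary to \eqref{phi}.
\end{proof}

Claim \ref{cl:law} implies that, from any initial window, with probability $1-o(1)$,
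\begin{equation}
\label{sums}
\xi_t\geq-\sqrt{\log k}\quad\text{and}\quad\Big|\sum_{s=1}^ta_s\xi_s\Big|\leq\tfrac12k^{0.1}\qquad\text{for all }1\leq t\leq2k.
\end{equation}
Indeed, by (i) and (iv), all these $\xi_t$ lie in $[-\sqrt{\log k},K]$ with probability $1-o(1)$. By (i)--(iii), the process $\sum_{s\leq t}a_s\xi_s\one_{\{|\xi_s|\leq K\}}$, $t\leq2k$, is a martingale of variance at most $16K^2$ plus a drift of size $O(\log k)$. The maximal inequality now gives \eqref{sums}. The same holds with every $a_s$ replaced by $1$.

Let $h=\lfloor k/2\rfloor$. Call a window \emph{quiet} if, for every $j\leq k$, the centered lottery payoffs received in its latest $j$ periods have a sum of absolute value at most $k^{0.1}$. Call it \emph{regular} if, in addition, its latest $h$ choices include at least one sure choice and at least $k^{0.9}$ lottery choices. A regular window is mixed and has $|D|\leq k^{-0.8}$. Let $T$ be the first time $t\geq0$ at which $W_t$ is not mixed.

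\begin{claim}
\label{cl:regular}
From any initial window, $\Prob(T>2k\text{ and }W_{2k}\text{ is not regular})=o(1)$.
\end{claim}

\begin{proof}
If \eqref{sums} holds, then $W_{2k}$ is quiet. Consider a time $k\leq t<2k$ such that $t<T$ and \eqref{sums} has not failed up to $t$. Then $D_t\geq-\sqrt{\log k}$, so the next choice is the lottery with probability at least $\sigma(-\sqrt{\log k})=k^{-o(1)}$. By comparison with a binomial variable, the probability that $T>2k$, that \eqref{sums} holds, and that fewer than $k^{0.9}$ of the last $h$ choices are lottery choices, is $o(1)$.

At such a time $t$ we also have $D_t\leq1$ if $N_t\geq k^{0.1}$. So the probability that $T>2k$, that \eqref{sums} holds, and that the last $h$ choices are all lottery choices, is at most $\sigma(1)^{h-k^{0.1}-1}=o(1)$.
\end{proof}

\begin{claim}
\label{cl:fall}
From any regular initial window,
\[
\Prob(T=2k\text{ and }W_T\text{ is safe})\geq(1-o(1))\,2^{-k-1}e^{k\delta/2}.
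\]
\end{claim}

\begin{proof}
Consider the $2^{k-1}$ words $a_1,\dots,a_{2k}$ with $a_k=1$ and $a_{k+1}=\dots=a_{2k}=0$. Let $\ell=\lceil K\rceil$. All but a fraction $o(1)$ of them have no $\ell$ equal consecutive letters among the first $k$. Fix such a word, and suppose the choices follow it.

For $t\leq k-h$, the window $W_t$ contains the latest $h$ periods of $W_0$. For $k-h<t\leq k$, it contains at least $k/2$ initial letters of the word. In both cases it is mixed and $N_t\geq k^{0.9}$. For $k<t<2k$ it contains $a_k=1$ and $a_t=0$, so it is mixed. Finally, $W_{2k}$ is safe. Thus the event in the claim occurs. Also, for $k\leq t<2k$ the count $N_t$ takes each value at most $\ell$ times, so
\[
\sum_{t=0}^{2k-1}\frac1{N_t}\leq k^{0.1}+\ell(1+\log k).
\]

With the word fixed, $D_t$ is an affine function of $\xi_1,\dots,\xi_k$. Writing $\epsilon_t=2a_t-1$, the probability that the choices follow the word is $\E[\prod_{t=0}^{2k-1}\sigma(\epsilon_{t+1}D_t)]$. Restrict this expectation to the event that $|\xi_1|,\dots,|\xi_k|\leq K$, which has probability $1-o(1)$, and let $\E'$ denote expectation given that event. Under $\E'$ these variables are independent. By Claim \ref{cl:law} they have variance at most $9K^2/k$ and a mean $\mu$ with
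\[
k\mu=-k\delta+o(1)=O(\log k).
\]

Put $b_t=\E'[D_t]$. Since $W_0$ is quiet, $|b_t|\leq2k^{-0.8}$ for $t<k$. For $k\leq t<2k$ we have $b_t=\mu$. Consequently
\[
\sum_{t=0}^{2k-1}\E'[D_t^2]\leq4k^{-0.6}+k\mu^2+\frac{9K^2}k\sum_{t=0}^{2k-1}\frac1{N_t}=o(1).
\]
By Jensen's inequality and \eqref{sigma}, the probability of the word is at least
\begin{equation}
\label{word}
(1-o(1))\,4^{-k}\exp\Big(\frac{k\delta}2+\frac12\sum_{t=0}^{k-1}\epsilon_{t+1}b_t\Big).
\end{equation}

It remains to control the last sum for most words. Let $a_1,\dots,a_{k-1}$ be fair coin tosses. For $t<k$ set $\tilde b_t=b_t$ if $k^{0.9}\leq N_t<k$, and $\tilde b_t=0$ otherwise. Then $\tilde b_t$ depends only on $a_1,\dots,a_t$, is at most $2k^{-0.8}$ in absolute value, and equals $b_t$ on the words fixed above. The sum $\sum_{t\leq k-2}\epsilon_{t+1}\tilde b_t$ has mean zero and variance at most $4k^{-0.6}$. So it exceeds $-k^{-0.1}$ for all but a fraction $o(1)$ of the words, and the remaining term with $t=k-1$ is $o(1)$. Summing \eqref{word} over $(1-o(1))2^{k-1}$ words proves the claim.
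\end{proof}

\begin{claim}
\label{cl:excursion}
Let $W_0$ be quiet and mixed, and let its latest choice be sure. Then
\[
H:=\Prob(W_T\text{ is safe})\geq(1-o(1))\,e\,k^2(\log k)\,2^{-k-1}.
\]
\end{claim}

\begin{proof}
We may assume $H\leq1/k$. Define
\[
B_t=\sum_{s=1}^ta_s\xi_s\one_{\{\xi_s>K\}},\qquad J=k\big(\log k-\sqrt{\log k}\big).
\]
Let $\theta$ be the minimum of $T$, $k^4$, and the first time at which $B_t>J$.

We first show that
\begin{equation}
\label{noreturn}
\Prob(\theta=T,\ B_T\leq J,\ W_T\text{ is risky})=o(1).
\end{equation}
The variables $\xi_s\one_{\{0<\xi_s\leq K\}}$ are independent and lie in $[0,K]$. Their mean is at most $1/2$ by Claim \ref{cl:law}(ii). By the inequality of Hoeffding (1963), outside an event of probability $k^4\exp(-k/(2K^2))=o(1)$, any $k$ consecutive ones up to time $k^4$ have sum at most $k$. Then, as long as $B_t\leq J$, the centered payoffs in $W_t$ have sum at most $J+2k$.

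Let $r=\lfloor k/\log k\rfloor$. If $W_T$ is risky then $T\geq k$, and the last $r$ choices up to $T$ are lottery choices made from mixed windows with $N_t\geq k-r$. Under the bound just obtained, each of these windows has
\[
D_t\leq\frac{J+2k}{k-r}\leq\log k-\sqrt{\log k}+4.
\]
From a window with such a value of $D_t$, a sure choice has probability at least $e^{\sqrt{\log k}-5}/k$. The probability of $r$ consecutive lottery choices from such windows, anywhere up to time $k^4$, is therefore at most
\[
k^4\exp\left(-re^{\sqrt{\log k}-5}/k\right)=o(1).
\]
This proves \eqref{noreturn}. Since $H\leq1/k$, with probability $1-o(1)$ either $B_\theta>J$ or $\theta=k^4$. By Markov's inequality,
\begin{equation}
\label{markov}
1-o(1)\leq\frac{\E[B_\theta]}J+\frac{\E[\theta]}{k^4}.
\end{equation}

Let $\nu$ be the expected number of times $0\leq t<\theta$ at which $W_t$ is regular, and let $\nu'=\E[\theta]-\nu$. For $t\geq2k$, Claim \ref{cl:regular} applied at time $t-2k$ gives
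\[
\Prob(t<\theta,\ W_t\text{ is not regular})\leq o(1)\,\Prob(t-2k<\theta).
\]
Summing over $t$, we get $\nu'\leq2k+o(1)(\nu+\nu')$, and so $\nu'\leq3k+o(1)\,\nu$. Since $\xi_{t+1}$ is independent of $a_{t+1}$ and of the past,
\[
\E[B_\theta]=\delta\,\E\Big[\sum_{t<\theta}\sigma(D_t)\Big]\leq\delta\left((\tfrac12+o(1))\,\nu+3k\right).
\]
If $\nu\leq k^3$, then $\E[\theta]/k^4=o(1)$. As $k\delta/J=o(1)$, \eqref{markov} gives $\delta\nu\geq(2-o(1))J$. Using $e^x\geq ex$, we obtain
\begin{equation}
\label{tradeoff}
\nu\,e^{k\delta/2}\geq(1-o(1))\,e\,k^2\log k.
\end{equation}
If $\nu>k^3$, then \eqref{tradeoff} is immediate.

Finally, apply Claim \ref{cl:fall} at each time $t<\theta$ at which $W_t$ is regular. The events $\{T=t+2k\}$ are disjoint, so $H\geq(1-o(1))\,2^{-k-1}\nu\,e^{k\delta/2}$. Together with \eqref{tradeoff} this proves the claim.
\end{proof}

\begin{proof}[Proof of \eqref{goal}]
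Run the chain in its stationary regime. By \eqref{assume}, $W_k$ fails to be risky with probability at most $k(1-\bar P)\leq k^42^{-k}$. By \eqref{sums}, it is quiet with probability $1-o(1)$. From a quiet risky window a sure choice has probability at least $\sigma(-m-k^{-0.9})\geq(1-o(1))\sigma(-m)$. The resulting window satisfies the hypothesis of Claim \ref{cl:excursion}.

Thus excursions from the risky windows that start in this way have frequency at least $(1-o(1))\sigma(-m)$. Each reaches the safe window with at least the probability in Claim \ref{cl:excursion}, and then stays there for $1/\sigma(-m)$ periods on average. Distinct excursions are disjoint in time. The product of these three quantities is therefore a lower bound for the stationary probability of the safe window, which is at most $1-\bar P$. This proves \eqref{goal} and completes the proof of Theorem \ref{thm:gain}.
\end{proof}

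\subsection{The chain with redrawn payoffs}
\label{sec:redraw}

In the appendix of Perepelitsa (2019b) the state is the word of the last $k$ choices alone. If it contains $N$ lottery choices, the lottery is selected with probability $p_N=\E[\sigma(D)]$, where $D$ is given by \eqref{D} with $\bar X$ the average of $N$ fresh copies of $X$. Denote the stationary odds in this chain by $\tilde\rho_k(X,c)$.

\begin{lemma}
For every $k\geq2$ there is a lottery $X\leq0$ with $\tilde\rho_k(X,\E[X])<1$. For every $k\geq4$ there is a lottery $X\geq0$ with $\tilde\rho_k(X,\E[X])>1$.
\end{lemma}

\begin{proof}
Give each word with $N$ lottery choices the weight $w_N=\prod_{j=1}^Np_{j-1}/(1-p_j)$. The balance equation for this word is
\[
w_N=w_{N-1}p_{N-1}+w_Np_N\quad\text{or}\quad w_N=w_N(1-p_N)+w_{N+1}(1-p_{N+1}),
\]
according as its latest choice is the lottery or the sure amount. Both hold, so
\[
\tilde\rho_k=\sum_{N=1}^k\binom{k-1}{N-1}w_N\bigg/\sum_{N=0}^{k-1}\binom{k-1}{N}w_N.
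\]
For the lottery \eqref{loss-example} with $p\to0$ we have $p_0\to1$ and $p_N\to0$ for $N\geq1$. Hence $\tilde\rho_k\to1/k$.

For gains let $X=m+\xi$, where $\xi=k(\varepsilon-I)$ and $I$ is a Bernoulli variable of mean $\varepsilon$. Then $X\geq0$ for $m\geq k$, and $p_1,\dots,p_{k-1}$ do not depend on $m$. As $m\to\infty$, $w_N\to0$ for $0<N<k$, and $\tilde\rho_k$ tends to
\[
\big(\E[e^{-\xi/k}]\big)^{-k}\prod_{j=1}^{k-1}\frac{p_j}{1-p_j}.
\]
This equals $1$ at $\varepsilon=0$, where its logarithmic derivative in $\varepsilon$ is
\[
k\Bigg[\sum_{j=1}^{k-1}\Big(1-\frac{2j}k\tanh\frac k{2j}\Big)-(e-2)\Bigg].
\]
The terms of the sum are positive and increase with $k$. For $k=4$ the first two add up to more than $0.75>e-2$. So for every $k\geq4$ a small $\varepsilon$ and then a large $m$ give $\tilde\rho_k>1$.
\end{proof}

\end{document}
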